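# Group selection with overlap: The statistical price of local search

Claude

*Autonomous unpublished manuscript*

## Abstract

Group subset selection has an error bound that holds under any overlap among groups. The bound concerns a global minimizer, whereas the estimator is computed by coordinate descent and local search along a warm-started path. This paper measures the resulting loss. For large group size $d$ and at least 65 true groups, we construct an orthonormal regression problem on which every point of the path computed with single swaps, at every level of shrinkage, exceeds the bound by a factor of order $d$. The construction covers step sizes and path ratios between one half and one. Larger swaps help little. For unshrunk, fully refitted local minima on orthonormal designs, we find the worst-case factor up to constants as a function of the swap size. It is still at least of order $d/\log d$ when half of the true groups can be inserted at once. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time method that selects groups and fits them by least squares or group lasso loses a factor of order $\log d$. Under a restricted isometry condition, that factor is attainable, and an estimator that selects groups fractionally by linear programming loses only a constant.

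## 1 Introduction

Overlapping groups of predictors describe genetic pathways, hierarchies of effects, and neighborhoods in a graph. Given a response $\mathbf y\in\mathbb R^n$, predictors $\mathbf X\in\mathbb R^{n\times p}$, and groups $\mathcal G_1,\ldots,\mathcal G_g\subseteq\{1,\ldots,p\}$, Thompson and Vahid (2021) fit such structures by combining group subset selection with shrinkage. For square loss and groups of equal size, their objective is

$$
F(\boldsymbol\nu):=\frac12\Big\|\mathbf y-\mathbf X\sum_k\boldsymbol\nu_k\Big\|^2+\lambda_0\sum_k1(\boldsymbol\nu_k\neq\mathbf 0)+\lambda_1\sum_k\|\boldsymbol\nu_k\|, \tag{1.1}
$$

where $\boldsymbol\nu_k\in\mathbb R^p$ is a latent vector supported on $\mathcal G_k$, as in Jacob et al. (2009). Suppose the groups have size at most $d$, the noise has variance $\sigma^2$, and the true coefficients lie on $s$ groups. Their Theorem 3 bounds the error of the best least-squares fit on $s$ groups by a multiple of

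$$
\frac{\sigma^2}{n}\Big[sd+s\log\Big(\frac gs\Big)\Big], \tag{1.2}
$$

with no condition on the overlap.

As those authors point out, their algorithms need not find a global minimizer. The natural strengthening of their theory is to prove (1.2) for the computed estimator, at least on favorable designs. When $\mathbf X$ is orthonormal and the groups are disjoint, (1.1) separates across groups, and global minimization is immediate. This paper shows that overlap alone rules out the strengthening.

Let $r<s$ be the number of groups that local search may insert in one move. The loss is governed by

$$
\Gamma(d,s,r):=1+\frac dr+\min\Big\{d,\frac{x}{\log(e+x)}\Big\},\qquad x:=d\log\Big(\frac sr\Big). \tag{1.3}
$$

We construct an orthonormal problem on which the whole computed regularization surface has error at least a constant times $\Gamma$ times (1.2). No method of choosing tuning parameters from that surface can therefore avoid the loss. We also prove a matching upper bound for local minima, and we determine how much can be recovered by other algorithms. Table 1 summarizes the results.

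| Estimator | Worst-case multiple of (1.2) | Result |
|---|---|---|
| Global minimizer, no shrinkage | $O(1)$ | Thompson and Vahid (2021) |
| Best point on the computed surface | $\Omega(\Gamma)$, which is $\Omega(d)$ for single swaps | Theorem 1 |
| Worst fully refitted local minimum, no shrinkage | $\Theta(\Gamma)$ | Theorems 1 and 2 |
| Best polynomial-time fit on selected groups | $\Theta(\log d)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | Theorems 3 and 4 |
| Fractional thresholding, in polynomial time | $O(1)$ | Theorem 4 |

**Table 1:** Orthonormal designs with arbitrary overlap. The lower bounds involving $\Gamma$ require $s\ge65$, $r\le s-2$, and $\Gamma$ above a numerical constant. The second row assumes the algorithm settings of Theorem 1.

The link between overlapping groups and covering problems is due to Baldassarre et al. (2016), who show that exact selection is NP-hard. For set cover, geometric examples that mislead greedy selection go back to Johnson (1974), and local search with bounded swaps has an approximation ratio of order $d$ (Halldórsson 1995). Our construction draws on both ideas. Those results concern the size of a cover, while ours concern estimation error along an entire path, allow shrinkage, and treat swaps almost as large as the true model. Zhang et al. (2017) exhibit statistically poor local minima for coordinate-separable penalties, but their examples rely on correlated predictors. For disjoint groups, Hazimeh et al. (2023) analyze global minimizers, and Axiotis and Yasuda (2023) give guarantees for greedy and swap methods in terms of the condition number.

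Among polynomial-time methods for arbitrary overlap, the greedy algorithms of Huang et al. (2011) and Jain et al. (2016) enlarge the model by a factor logarithmic in the ratio of signal strength to target accuracy. Bah et al. (2021) use the approximate projections of Hegde et al. (2015), with a rounding step whose cost depends on the overlap. To our knowledge, Theorem 4 is the first polynomial-time guarantee of order (1.2) under arbitrary overlap that has neither dependence.

### 1.1 Organization

Section 2 specifies the algorithms under study and introduces fractional thresholding. Section 3 states the lower and upper bounds. Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Computation

This section fixes notation for coordinate descent, local search, and the regularization sequence. It then describes an alternative based on linear programming. Throughout, the groups cover $\{1,\ldots,p\}$.

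### 2.1 Restricted fits

Write $\boldsymbol\beta=\sum_k\boldsymbol\nu_k$ and $\operatorname{gs}(\boldsymbol\nu):=\{k:\boldsymbol\nu_k\ne\mathbf 0\}$. For a set of groups $\mathcal A$, let $\mathcal G_{\mathcal A}:=\bigcup_{k\in\mathcal A}\mathcal G_k$, and let $\mathbf P_{\mathcal A}$ be the projection onto the span of the corresponding columns of $\mathbf X$. The columns in group $k$ form the matrix $\mathbf X_k$. We identify $\boldsymbol\nu_k$ with its restriction to $\mathcal G_k$ when convenient.

**Definition 1.** A vector $\boldsymbol\beta=\sum_k\boldsymbol\nu_k$ is a *restricted fit* if, for some $\mathcal A$ and some $\lambda_1\ge0$, the point $\boldsymbol\nu$ minimizes $\frac12\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda_1\sum_k\|\boldsymbol\nu_k\|$ subject to $\operatorname{gs}(\boldsymbol\nu)\subseteq\mathcal A$.

A stationary point of (1.1) satisfies

$$
\mathbf X_k^\top(\mathbf y-\mathbf X\boldsymbol\beta)=\lambda_1\frac{\boldsymbol\nu_k}{\|\boldsymbol\nu_k\|},\qquad k\in\operatorname{gs}(\boldsymbol\nu). \tag{2.1}
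$$

By convexity, it gives a restricted fit with $\mathcal A=\operatorname{gs}(\boldsymbol\nu)$. Least squares on any selected set of groups is also a restricted fit, and so is the latent group lasso with equal weights.

### 2.2 Coordinate descent

Coordinate descent with step size $1/\bar c$ cycles through the groups. At group $k$, it forms $\mathbf v=\bar c\boldsymbol\nu_k+\mathbf X_k^\top(\mathbf y-\mathbf X\boldsymbol\beta)$ and sets

$$
\boldsymbol\nu_k\gets
\begin{cases}
\dfrac1{\bar c}\Big(1-\dfrac{\lambda_1}{\|\mathbf v\|}\Big)\mathbf v&\text{if }\|\mathbf v\|\ge\tau:=\lambda_1+\sqrt{2\bar c\lambda_0},\\[2mm]
\mathbf 0&\text{otherwise.}
\end{cases} \tag{2.2}
$$

We use the following case of Thompson and Vahid (2021, Theorem 1). Suppose $\mathbf X$ is orthonormal, $\bar c>1$, and $\lambda_0>0$. If $\lambda_1>0$ or the iterates are bounded, then the support is eventually constant, and the iterates converge to a stationary point with that support.

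### 2.3 Local search

A *local search of order $r$* alternates coordinate descent with moves that strictly decrease $F$ and activate at most $r$ new groups. It returns the last limit of coordinate descent. We place no restriction on how moves are chosen. The class contains Algorithm 2 of Thompson and Vahid (2021) with swap size $r$, as well as coordinate descent alone.

**Definition 2.** A point $\boldsymbol\nu$ is a *local minimum of order $r$* if $F(\boldsymbol\nu)\le F(\boldsymbol\nu')$ whenever $|\operatorname{gs}(\boldsymbol\nu')\setminus\operatorname{gs}(\boldsymbol\nu)|\le r$.

The competitor $\boldsymbol\nu'$ may delete any number of groups and refit every coefficient. This notion strengthens both the local search minimum points of Thompson and Vahid (2021) and the full swap minima of Hazimeh and Mazumder (2020). Every local search of order $r$ stops on reaching such a point.

### 2.4 Regularization sequence

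Fix $\lambda_1\ge0$ and a ratio $\alpha\in(0,1)$. The path of Thompson and Vahid (2021, Proposition 2) begins at $\boldsymbol\nu=\mathbf 0$. At the current point, it computes

$$
M:=\max_{k\notin\operatorname{gs}(\boldsymbol\nu)}\big(\|\mathbf X_k^\top(\mathbf y-\mathbf X\boldsymbol\beta)\|-\lambda_1\big)_+,\qquad\lambda_0:=\frac{\alpha M^2}{2\bar c}. \tag{2.3}
$$

The next point is the output of local search with this $\lambda_0$, started from the current point. Thus $\tau=\lambda_1+\sqrt\alpha M$ in (2.2). The path ends when $M=0$ or no inactive group remains, since the current point then solves (1.1) with $\lambda_0=0$. We call the union of these paths over all $\lambda_1\ge0$ the *computed surface*.

### 2.5 Fractional thresholding

Projecting a vector $\mathbf u$ onto the vectors supported on $s$ groups is a maximum coverage problem. Its standard linear relaxation (see, e.g., Ageev and Sviridenko 2004) has feasible set

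$$
\mathcal W:=\Big\{\mathbf w\in[0,1]^p:\ w_j\le\sum_{k:\,j\in\mathcal G_k}\eta_k\text{ for all }j,\text{ for some }\boldsymbol\eta\ge\mathbf 0\text{ with }\sum_k\eta_k\le s\Big\}.
$$

We use its solution without rounding:

$$
\mathcal H(\mathbf u):=\mathbf w\circ\mathbf u,\qquad\mathbf w\in\operatorname*{arg\,max}_{\mathbf w\in\mathcal W}\sum_jw_ju_j^2, \tag{2.4}
$$

where $\circ$ is the elementwise product. Algorithm 1 places this operator inside iterative hard thresholding (Blumensath and Davies 2009).

**Algorithm 1: Fractional thresholding**

1. Set $\boldsymbol\beta^{(0)}=\mathbf 0$ and $T=1+\lceil\log_2(1+\|\mathbf y\|/\sigma)\rceil$.
2. For $t=0,\ldots,T-1$, set $\boldsymbol\beta^{(t+1)}=\mathcal H\big(\boldsymbol\beta^{(t)}+\mathbf X^\top(\mathbf y-\mathbf X\boldsymbol\beta^{(t)})\big)$.
3. Return the *fractional estimator* $\mathbf X\boldsymbol\beta^{(T)}$.
4. With $\mathbf w$ from the last iteration, cover $\{j:w_j\ge1/2\}$ by groups $\mathcal A$ using greedy set cover. Return the *rounded estimator* $\mathbf P_{\mathcal A}\mathbf y$.

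Each iteration solves one linear program in $p+g$ variables. The rounded estimator comes from a restricted fit. The fractional estimator need not.

## 3 Error bounds

This section first quantifies the error of the computed surface and of local minima. It then turns to general polynomial-time methods.

### 3.1 Setup

Let $\mathbf y=\mathbf f^0+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\mathbf X$ is fixed. Groups have size at most $d$. A vector is *$s$-group sparse* if it is supported on a union of $s\le g$ groups. For $\delta\in(0,1]$, define

$$
R:=d+\log\Big(\frac gs\Big)+\frac{\log(\delta^{-1})}s,\qquad b:=\min_{\boldsymbol\beta\ s\text{-group sparse}}\|\mathbf f^0-\mathbf X\boldsymbol\beta\|.
$$

In this notation, the bound of Thompson and Vahid (2021, Theorem 3) for the global minimizer is of order $(b^2+\sigma^2sR)/n$. The letters $c$ and $C$ denote positive numerical constants, and $\Gamma$ stands for (1.3).

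### 3.2 Lower bound for the computed surface

**Theorem 1.** *Let $s\ge65$, $1\le r\le s-2$, and $\Gamma(d,s,r)\ge C$. Let $\bar c\in(1,2]$ and $\alpha\in[1/2,1)$. There are $g\le sd$ groups, each of size $d$, and an $s$-group sparse $\boldsymbol\beta^0$ with the following property. Suppose $\mathbf X^\top\mathbf X=\mathbf I$ and $\mathbf f^0=\mathbf X\boldsymbol\beta^0$. With probability at least $1-2e^{-sd/32}$:*

*(a) For every local search of order $r$, every point $\hat{\boldsymbol\beta}$ of the computed surface satisfies*

$$
\frac1n\|\mathbf f^0-\mathbf X\hat{\boldsymbol\beta}\|^2\ge c\,\Gamma(d,s,r)\,\frac{\sigma^2}n\Big[sd+s\log\Big(\frac gs\Big)\Big]. \tag{3.1}
$$

*(b) For $\lambda_1=0$, the last point of the path is a local minimum of order $r$ for every $\lambda_0\in(0,100\sigma^2d]$.*

The proof is in Appendix A.1. It allows each run of coordinate descent to use its own order of the groups, provided the very first update is to $\mathcal G_1$. That group has the largest gradient at zero, so ordering the groups by their gradients is also covered.

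The example has three ingredients. First, the true groups carry coefficients at $d$ geometrically decreasing levels. Decoy groups collect coefficients of one level from several true groups, together with many null predictors. The path admits the decoys one level at a time. Second, the decoys are arranged at random, so that inserting $t\le r$ true groups makes at most $t/2$ decoys redundant. No swap is then profitable. Third, all decoys share one predictor with a very large coefficient. This predictor absorbs almost all of the shrinkage.

For $r=1$, and for all $r\le s/d$, the factor $\Gamma$ has order $d$. For $r=s/2$ and $s\ge d$, it has order $d/\log d$. It stays bounded only if $s-r=O(s/d)$, that is, only if one move can insert nearly the whole true model.

The theorem also reverses the comparison with unstructured selection. The example has $p\le sd^2$ predictors and at most $sd$ nonzero coefficients. Best subset selection, which here amounts to sorting, has error $O(\sigma^2sd\log(d)/n)$. The group estimator computed with single swaps has error $\Omega(\sigma^2sd^2/n)$.

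### 3.3 Upper bound for local minima

The matching upper bound extends to correlated designs and misspecified models.

**Assumption 1.** For every set $\mathcal A$ of at most $K$ groups, the Gram matrix of the columns in $\mathcal G_{\mathcal A}$ is nonsingular and has condition number at most $\kappa$.

Each column is counted once, so the assumption does not restrict overlap. Orthonormal designs satisfy it with $\kappa=1$ and $K=\infty$.

**Theorem 2.** *Suppose Assumption 1 holds. Let $1\le r<s$, $\lambda_1=0$, and $\lambda_0=9\kappa\sigma^2R$. With probability at least $1-\delta$, every local minimum of order $r$ with at most $K-s$ active groups satisfies*

$$
\frac1n\|\mathbf f^0-\mathbf X\hat{\boldsymbol\beta}\|^2\le\frac{14b^2}n+C\big[\Gamma(d,s,r)+\kappa^2\big]\frac{\sigma^2sR}n.
$$

Appendix A.2 contains the proof. In the example of Theorem 1, this choice of $\lambda_0$ is at most $27\sigma^2d$ whenever $\delta\ge e^{-sd}$. Part (b) of that theorem therefore shows that the factor $\Gamma$ cannot be reduced. Theorem 2 uses the full refitting in Definition 2, and we do not claim it for weaker kinds of local minima.

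### 3.4 Bounds for polynomial-time estimators

A different initialization or search rule might avoid the example of Theorem 1. The next result shows that some loss remains for every efficient way of producing a stationary point of (1.1). Algorithms may read $\mathbf y$ to polynomially many binary digits.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $c>0$ for which no randomized polynomial-time algorithm has the following guarantee for all sufficiently large $d$. Given $\mathbf X=\mathbf I$, $\sigma=1$, groups of common size $d$, the number $s$, and $\mathbf y\sim\mathcal N(\boldsymbol\beta^0,\mathbf I)$ with $\boldsymbol\beta^0$ any $s$-group sparse vector, it returns with probability at least $2/3$ a vector $\tilde{\boldsymbol\beta}$ that lies within distance one of a restricted fit and satisfies*

$$
\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^0\|^2\le c\log(d)\Big[sd+s\log\Big(\frac gs\Big)\Big].
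$$

See Appendix A.3 for the proof. The algorithm may select as many groups as it likes and may choose the shrinkage from the data.

The last result requires a restricted isometry condition.

**Assumption 2.** Every $\mathbf v$ supported on at most $2s$ groups satisfies $\frac78\|\mathbf v\|^2\le\|\mathbf X\mathbf v\|^2\le\frac98\|\mathbf v\|^2$.

**Theorem 4.** *Suppose Assumption 2 holds. With probability at least $1-\delta$, the outputs of Algorithm 1 satisfy*

$$
\frac1n\|\mathbf f^0-\mathbf X\boldsymbol\beta^{(T)}\|^2\le C\,\frac{b^2+\sigma^2sR}n
\qquad\text{and}\qquad
\frac1n\|\mathbf f^0-\mathbf P_{\mathcal A}\mathbf y\|^2\le C\,\frac{b^2+\log(ed)\,\sigma^2sR}n.
$$

Appendix A.4 gives the proof. The second inequality shows that the logarithm in Theorem 3 has the right order. The first shows that, on these designs, the rate (1.2) is attainable in polynomial time under any overlap. The obstruction in Theorem 3 thus comes from requiring a restricted fit.

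## 4 Concluding remarks

Under overlap, the error bound for group subset selection does not extend to the estimator computed by coordinate descent and local search, even on orthonormal designs. The loss can be of the order of the group size, and tuning over the computed surface does not remove it. Under restricted isometry, a linear relaxation reduces the loss to a logarithm when its solution is rounded and to a constant when it is not.

These are worst-case results. The example in Theorem 1 has coefficients whose range is exponential in $d$, a predictor shared by many groups, and few enough groups that the term $sd$ dominates (1.2). It says nothing against the small nested groups used for semiparametric additive models. We leave open the worst-case loss of the computed surface when each predictor belongs to few groups.

## Appendix A Error bounds

We use the following consequences of Laurent and Massart (2000, Lemma 1). If $Z\sim\chi^2(N)$ and $t\ge0$, then

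$$
\mathrm P(Z>2N+3t)\le e^{-t},\qquad\mathrm P(Z>2N)\le e^{-N/16},\qquad\mathrm P(Z<N/2)\le e^{-N/16}. \tag{A.1}
$$

In Appendices A.1 and A.2, we write $u:=\log(s/r)$, so that $x=du$.

### A.1 Proof of Theorem 1

By rescaling, take $\sigma=1$. Define

$$
q:=\max\Big\{64,\ \min\Big\{r+1,\Big\lceil\frac{16\log(e+x)}u\Big\rceil\Big\}\Big\}.
$$

Then $q\le s-1$, and comparison with (1.3) shows that $d/q$ is within constant factors of $\Gamma-1$. For a large enough constant $C$ in the theorem, it follows that

$$
q\le d/4\qquad\text{and}\qquad d/q\ge c\,\Gamma. \tag{A.2}
$$

The first lemma supplies the arrangement of the decoys.

**Lemma 1.** *There are $d$ partitions of $\{1,\ldots,s-1\}$, each into $\lfloor(s-1)/q\rfloor$ blocks with sizes in $[q,2q)$, such that every set $\mathcal T$ with $|\mathcal T|\le r$ contains at most $|\mathcal T|/2$ blocks. Blocks are counted with multiplicity across partitions.*

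*Proof.* If $q>r$, any such partitions will do. Otherwise, $q\ge16\log(e+x)/u$. Fix admissible block sizes and draw the partitions independently and uniformly. There are at most $d(s-1)/q$ blocks in all.

Let $1\le t\le r$ and $j=\lfloor t/2\rfloor+1$. Blocks of the same partition are disjoint, so $j$ specified blocks all lie in a given set of size $t$ with probability at most $(t/(s-1))^{qj}$. Hence some set of size $t$ contains $j$ blocks with probability at most

$$
\Big(\frac{e(s-1)}t\Big)^{2j}\Big(\frac{2ed(s-1)}{qt}\Big)^j\Big(\frac t{s-1}\Big)^{qj}
=\Big[\frac{2e^3d}q\Big(\frac t{s-1}\Big)^{q-3}\Big]^j.
$$

Since $r\le s-2$, we have $\log((s-1)/r)\ge u/2$. Therefore $(t/(s-1))^{q-3}\le e^{-uq/4}\le(e+x)^{-4}$. Also $d/q\le x/16$, so the bracket is at most $1/8$. Each $j$ arises from at most two values of $t$, and the total failure probability is at most $2\sum_{j\ge1}8^{-j}<1$. ∎

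**The groups.** There is one *hub* coordinate, labeled $0$, and there are three kinds of groups.

- For $i=1,\ldots,s-1$, *row* $i$ consists of the coordinates $(i,1),\ldots,(i,d)$.
- For each block $\mathcal B$ of the $h$th partition, a *decoy of level $h$* consists of the hub, the coordinates $(i,h)$ with $i\in\mathcal B$, and $d-1-|\mathcal B|\ge d/2$ private coordinates. A private coordinate belongs to no other group.
- The group $\mathcal G_1$ consists of the hub and $d-1$ private coordinates. For uniformity, we call it the decoy of level $0$.

The *petal* of decoy $k$ is $\mathcal Q_k:=\mathcal G_k\setminus\{0\}$. The petals partition the coordinates other than the hub. The number of decoys of positive level is $m:=d\lfloor(s-1)/q\rfloor$. Thus $g=m+s\le sd$ and

$$
md\ge\frac{(s-1)d^2}{2q}\ge sd. \tag{A.3}
$$

**The signal.** Set

$$
\omega:=\sqrt{2p},\qquad a_h:=4^{d-h}\,\frac{100\,\omega\sqrt d}{1-\alpha}\quad(h=0,\ldots,d),\qquad B:=2ga_0.
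$$

The hub has coefficient $4\omega B^2$. One private coordinate of $\mathcal G_1$ has coefficient $a_0$. Coordinate $(i,h)$ has coefficient $a_h/\sqrt{|\mathcal B|}$, where $\mathcal B$ is the block of the $h$th partition containing $i$. All other coefficients are zero. The vector $\boldsymbol\beta^0$ is supported on $\mathcal G_1$ and the $s-1$ rows. Its norm on each petal of level $h$ is $a_h$.

**The noise.** Write $\mathbf z:=\mathbf X^\top\mathbf y=\boldsymbol\beta^0+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$. Let $\boldsymbol\rho:=\mathbf z-\boldsymbol\beta$ be the residual. After dropping a constant, the loss in (1.1) is $\|\boldsymbol\rho\|^2/2$.

Let $\mathcal P$ be the set of private coordinates of the decoys of positive level, so that $p\ge|\mathcal P|\ge md/2$. By (A.1) and (A.3), the event

$$
\|\boldsymbol\xi\|\le\omega,\qquad\|\boldsymbol\xi_{\mathcal P}\|^2\ge md/4
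$$

has probability at least $1-2e^{-sd/32}$. The rest of the argument is deterministic on this event. In particular, a petal of level $h$ has $\big|\|\mathbf z_{\mathcal Q_k}\|-a_h\big|\le\omega$, and the norms $\|\mathbf z_{\mathcal Q_k}\|$ sum to at most $B$.

The second lemma shows that the hub reduces (1.1) to the covering objective

$$
\Phi(\mathcal A):=\lambda_0|\mathcal A|+\frac12\sum_{j\notin\mathcal G_{\mathcal A}\cup\{0\}}z_j^2.
$$

**Lemma 2.** *Let $\lambda_1\le2\omega$. Let $\boldsymbol\nu$ satisfy (2.1), with support a nonempty set $\mathcal A$ of decoys. Then:*

*(i) $|\rho_0|\le\lambda_1$ and $\|\boldsymbol\rho_{\mathcal G_{\mathcal A}\setminus\{0\}}\|\le\lambda_1/(2\omega)\le1$.*

*(ii) Every $\boldsymbol\nu'$ satisfies $F(\boldsymbol\nu')-F(\boldsymbol\nu)\ge\Phi(\operatorname{gs}(\boldsymbol\nu'))-\Phi(\mathcal A)-1/2$.*

*Proof.* Note first that $z_0-\lambda_1\ge2\omega B^2$.

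Part (i) is immediate from (2.1) when $\lambda_1=0$. Otherwise, each $k\in\mathcal A$ has $\|\boldsymbol\rho_{\mathcal G_k}\|=\lambda_1$. Hence $|\rho_0|\le\lambda_1$, and every active petal has the same residual norm $t=(\lambda_1^2-\rho_0^2)^{1/2}$. Equation (2.1) also gives $\mathbf z_{\mathcal Q_k}=(1+\|\boldsymbol\nu_k\|/\lambda_1)\boldsymbol\rho_{\mathcal Q_k}$. Taking norms and summing over $\mathcal A$,

$$
B\ge\frac t{\lambda_1}\sum_k\|\boldsymbol\nu_k\|\ge\frac t{\lambda_1}(z_0-\lambda_1).
$$

Thus $t\le\lambda_1/(2\omega B)$, and (i) follows because $\sqrt{|\mathcal A|}\le B$.

For (ii), put $F_0:=\lambda_1z_0-\lambda_1^2/2$. Any $\boldsymbol\nu'$ has

$$
\tfrac12(z_0-\beta_0')^2+\lambda_1\sum_k\|\boldsymbol\nu'_k\|\ge\tfrac12(z_0-\beta_0')^2+\lambda_1\beta_0'\ge F_0,
$$

so $F(\boldsymbol\nu')\ge F_0+\Phi(\operatorname{gs}(\boldsymbol\nu'))$. Next, $\boldsymbol\nu$ minimizes $F$ among points with support $\mathcal A$. Compare it with the point that fits each active petal exactly and divides a hub coefficient $z_0-\lambda_1$ among the active groups in proportion to $\|\mathbf z_{\mathcal Q_k}\|$. The latent norms of that point sum to at most

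$$
\sqrt{(z_0-\lambda_1)^2+B^2}\le z_0-\lambda_1+\frac1{4\omega}.
$$

Therefore $F(\boldsymbol\nu)\le F_0+\Phi(\mathcal A)+1/2$. ∎

Let $\mathcal A_l$ be the set of decoys of levels $0,\ldots,l$. The third lemma shows that swaps cannot improve these sets.

**Lemma 3.** *Let $1\le l\le d$ and $a_l^2/9\le\lambda_0\le(a_l-3\omega)^2/2$. Every $\mathcal A'\ne\mathcal A_l$ containing at most $r$ rows satisfies $\Phi(\mathcal A')\ge\Phi(\mathcal A_l)+1$.*

*Proof.* Let $\mathcal T$ be the set of rows in $\mathcal A'$. Then $\Phi(\mathcal A')$ equals $\lambda_0|\mathcal T|$ plus one cost for each decoy. This cost is $\lambda_0$ if the decoy is in $\mathcal A'$. Otherwise, it is half the squared norm of $\mathbf z$ on the part of the petal that $\mathcal T$ leaves uncovered. The bounds on $\lambda_0$ give

$$
\tfrac12\|\mathbf z_{\mathcal Q_k}\|^2\ge\lambda_0+1\quad(k\in\mathcal A_l),\qquad
\tfrac12\|\mathbf z_{\mathcal Q_k}\|^2\le\frac{a_l^2}{18}\le\lambda_0-1\quad(\text{other decoys}). \tag{A.4}
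$$

These inequalities prove the lemma when $\mathcal T$ is empty.

Suppose $\mathcal T$ is nonempty. Define the *saving* on a decoy as its cost under $\mathcal A_l$ minus its cost under $\mathcal A'$. There is no positive saving at level $0$. For $h\ge1$, the coefficient at $(i,h)$ is at least $100\omega$, so

$$
\frac{a_h^2}{4q}\le z_{(i,h)}^2\le\frac{2a_h^2}q. \tag{A.5}
$$

At each positive level, $\mathcal T$ covers exactly $|\mathcal T|$ coordinates. We divide these levels into three ranges.

*Levels $h>l$.* By (A.4), activating such a decoy saves nothing. By (A.5), the total saving is at most $|\mathcal T|\sum_{h>l}a_h^2/q\le|\mathcal T|a_l^2/(15q)\le\lambda_0|\mathcal T|/64$.

*Levels $h\le l$ with $16^{l-h}\ge4q$.* Here $z_{(i,h)}^2/2\ge a_l^2/2\ge\lambda_0$. A decoy can give a positive saving only if its whole block lies in $\mathcal T$, and that saving is at most $\lambda_0$. By Lemma 1, the total is at most $\lambda_0|\mathcal T|/2$.

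*Levels $h\le l$ with $16^{l-h}<4q$.* Suppose $\mathcal T$ covers $j$ coordinates of a petal. Since $\|\mathbf z_{\mathcal Q_k}\|^2\ge a_h^2/2$, they carry a fraction $\gamma\le4j/q$ of its squared norm. By (A.4), the saving is at most $\lambda_0-(1-\gamma)\lambda_0\le4j\lambda_0/q$. Each such level therefore saves at most $4\lambda_0|\mathcal T|/q$. There are at most $\lceil\log_{16}(4q)\rceil\le q/16$ of these levels, so the total is at most $\lambda_0|\mathcal T|/4$.

The three totals sum to less than $7\lambda_0|\mathcal T|/8$. Hence $\Phi(\mathcal A')-\Phi(\mathcal A_l)\ge\lambda_0/8\ge1$. ∎

With these lemmas, we can follow the path.

*Proof of Theorem 1.* By (A.2), (A.3), and $g\le sd$, part (a) follows once every point of the surface is shown to satisfy

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|^2\ge md/16. \tag{A.6}
$$

This is clear for $\hat{\boldsymbol\beta}=\mathbf 0$. If $\lambda_1>2\omega$, any point with an active group has $\|\boldsymbol\rho\|\ge\lambda_1$ by (2.1). Then $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|=\|\boldsymbol\xi-\boldsymbol\rho\|\ge\omega$, which implies (A.6).

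From now on, let $\lambda_1\le2\omega$. We claim that the nonzero points of the path have supports $\mathcal A_0,\ldots,\mathcal A_d$ in turn, and that each is a local minimum of order $r$.

An update (2.2) that leaves group $k$ nonzero changes its residual by

$$
\boldsymbol\rho_{\mathcal G_k}\gets\Big(1-\frac1{\bar c}\Big)\boldsymbol\rho_{\mathcal G_k}+\frac{\lambda_1}{\bar c}\,\frac{\mathbf v}{\|\mathbf v\|}. \tag{A.7}
$$

On any subset of $\mathcal G_k$, the new residual norm is thus at most the larger of the old norm and $\lambda_1$. In the runs below, no group leaves the support. When $\lambda_1=0$, (A.7) then makes the increments geometrically summable, so the iterates are bounded. The convergence result in Section 2.2 consequently applies to every run.

*The first point.* Off the hub, $\mathbf z$ has norm at least $a_0-\omega$ on $\mathcal G_1$ and at most $a_1+\omega$ on every other group. Hence $M=\|\mathbf z_{\mathcal G_1}\|-\lambda_1$ and $0.7z_0\le\tau\le\|\mathbf z_{\mathcal G_1}\|$. The first update activates $\mathcal G_1$.

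While it is the only active group, $\boldsymbol\nu_1$ and $\boldsymbol\rho_{\mathcal G_1}$ are nonnegative multiples of $\mathbf z_{\mathcal G_1}$. Its updates then have $\|\mathbf v\|\ge\|\mathbf z_{\mathcal G_1}\|\ge\tau$, so it stays active. By (A.7) and $\bar c\le2$, we have $|\rho_0|\le z_0/2+\lambda_1$ from the first update onward. Every other group has residual norm at most $z_0/2+a_1+3\omega<\tau$ and stays inactive. The limit $\boldsymbol\nu$ has support $\mathcal A_0$.

This limit is optimal on its own support. It beats the empty support because $F(\boldsymbol\nu)=F(\mathbf 0)-M^2/2+\lambda_0<F(\mathbf 0)$. Any other single group increases $\Phi$ by at least $[(a_0-\omega)^2-(a_1+\omega)^2]/2\ge1$. Any support with two or more groups increases $\Phi$ by at least $\lambda_0-B^2/2\ge1$, since $\lambda_0\ge M^2/8\ge B^4/2$. By Lemma 2(ii), no move decreases $F$.

*Later points.* Suppose the current point is stationary with support $\mathcal A_{l-1}$, where $1\le l\le d$. By Lemma 2(i), a decoy of level $l$ has residual norm in $[a_l-\omega,a_l+3\omega]$. A decoy of level greater than $l$ has residual norm at most $a_l/4+3\omega$. The same bound holds for a row, whose residual norm is at most $1+\omega+(\sum_{h\ge l}a_h^2/q)^{1/2}$. Thus $|M-a_l|\le3\omega$. Using $\alpha\ge1/2$, $\bar c\in(1,2]$, and $(1-\sqrt\alpha)a_l\ge50\omega$, we obtain

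$$
\frac{a_l}2\le\tau\le a_l-3\omega,\qquad\frac{a_l^2}9\le\lambda_0\le\frac{(a_l-3\omega)^2}2. \tag{A.8}
$$

We show by induction over the updates that a group is nonzero after its update exactly when it belongs to $\mathcal A_l$. Assume this for all earlier updates of the run. Applying (A.7) to single coordinates, each $|\rho_j|$ is at most the larger of its initial value and $\lambda_1$. A group outside $\mathcal A_l$ therefore has

$$
\|\mathbf v\|=\|\boldsymbol\rho_{\mathcal G_k}\|\le a_l/4+3\omega+2\omega\sqrt d<\tau
$$

and stays at zero. For $k\in\mathcal A_l$, applying (A.7) to its petal gives $\|\boldsymbol\rho_{\mathcal Q_k}\|\le\|\mathbf z_{\mathcal Q_k}\|$. No row is active, so $\mathbf v_{\mathcal Q_k}=\bar c\,\mathbf z_{\mathcal Q_k}-(\bar c-1)\boldsymbol\rho_{\mathcal Q_k}$. Consequently $\|\mathbf v\|\ge\|\mathbf z_{\mathcal Q_k}\|\ge a_l-\omega\ge\tau$, which completes the induction.

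The limit is stationary with support $\mathcal A_l$ and is optimal on that support. By (A.8), Lemma 3, and Lemma 2(ii), it is a local minimum of order $r$. Local search returns it unchanged.

*The end of the path.* At support $\mathcal A_d$, only rows are inactive. Their residual norms are at most $\lambda_1$ by Lemma 2(i). Hence $M=0$ and the path ends, proving the claim.

Every earlier point vanishes on the petals of level $d$, so its squared error is at least $a_d^2\ge md$. At the last point,

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|\ge\|\boldsymbol\xi_{\mathcal P}\|-\|\boldsymbol\rho_{\mathcal P}\|\ge\sqrt{md}/2-1\ge\sqrt{md}/4.
$$

This establishes (A.6) and part (a).

For part (b), let $\lambda_1=0$. The last point has $\boldsymbol\rho=\mathbf 0$, so no competitor with at least as many groups is better for any $\lambda_0$. For a competitor with fewer groups, $F(\boldsymbol\nu')-F(\boldsymbol\nu)$ increases as $\lambda_0$ decreases. The last point therefore remains a local minimum of order $r$ for all $\lambda_0\le a_d^2/9$, and $a_d^2/9\ge100d$. ∎

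### A.2 Proof of Theorem 2

We first control the noise on all sets of groups at once.

**Lemma 4.** *With probability at least $1-\delta$, every set $\mathcal A$ of groups satisfies $\|\mathbf P_{\mathcal A}\boldsymbol\varepsilon\|^2\le3\sigma^2(|\mathcal A|+s)R$.*

*Proof.* The rank of $\mathbf P_{\mathcal A}$ is at most $d|\mathcal A|$. Apply the first inequality in (A.1) with $t=|\mathcal A|\log(g/s)+s+\log(\delta^{-1})$. The failure probabilities sum to at most $\delta e^{-s}(1+s/g)^g\le\delta$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 4. Let $\boldsymbol\beta^\star$ attain $b$, and let $\mathcal A^\star$ be a set of exactly $s$ groups covering its support. Let $\mathcal A$ be the support of the local minimum. Write

$$
\mathcal S=\mathcal G_{\mathcal A},\qquad\mathcal S^\star=\mathcal G_{\mathcal A^\star},\qquad\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^\star,\qquad\boldsymbol\rho=\mathbf y-\mathbf X\hat{\boldsymbol\beta}.
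$$

By Assumption 1, the Gram matrix on $\mathcal S\cup\mathcal S^\star$ has its eigenvalues in $[\phi/\kappa,\phi]$ for some $\phi>0$.

*Insertions bound the error.* Refitting on $\mathcal A$ cannot decrease $F$, so $\boldsymbol\rho$ is orthogonal to the columns in $\mathcal S$. Optimizing over a group $k\in\mathcal A^\star$ decreases the loss by at least $\|\mathbf X_k^\top\boldsymbol\rho\|^2/(2\phi)$. This decrease is at most $\lambda_0$. With $\mathbf P=\mathbf P_{\mathcal A\cup\mathcal A^\star}$, it follows that $\|\mathbf P\boldsymbol\rho\|^2\le2\kappa\lambda_0s$. Since $\mathbf X\boldsymbol\Delta=\mathbf P(\mathbf f^0-\mathbf X\boldsymbol\beta^\star)+\mathbf P\boldsymbol\varepsilon-\mathbf P\boldsymbol\rho$,

$$
\|\mathbf X\boldsymbol\Delta\|^2\le3b^2+9\sigma^2(|\mathcal A|+2s)R+6\kappa\lambda_0s. \tag{A.9}
$$

*Swaps bound the number of groups.* Fix an integer $0\le q\le r$. Assign each coordinate of $\mathcal S$ to one group of $\mathcal A$ containing it, called its owner. Call a group of $\mathcal A$ *light* if it owns at most $q$ coordinates of $\mathcal S^\star$. At most $sd/(q+1)$ groups are not light. Let $L$ be the number of light groups. For each light $k$, choose $\mathcal C_k\subseteq\mathcal A^\star$ of size exactly $q$ that covers the coordinates of $\mathcal S^\star$ owned by $k$.

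Draw $\mathcal T$ uniformly among the subsets of $\mathcal A^\star$ of size $r$. Let $\mathcal D$ consist of the light groups with $\mathcal C_k\subseteq\mathcal T$. Each light group belongs to $\mathcal D$ with probability

$$
\pi=\prod_{i=0}^{q-1}\frac{r-i}{s-i}.
$$

Let $\mathcal J$ be the coordinates of $\mathcal S\setminus\mathcal S^\star$ whose owners lie in $\mathcal D$. Setting $\hat{\boldsymbol\beta}$ to zero on $\mathcal J$ gives a vector supported on the groups $(\mathcal A\setminus\mathcal D)\cup\mathcal T$. Because $\hat{\boldsymbol\beta}_{\mathcal J}=\boldsymbol\Delta_{\mathcal J}$ and $\boldsymbol\rho$ is orthogonal to the columns in $\mathcal J$, the loss increases by at most $\phi\|\boldsymbol\Delta_{\mathcal J}\|^2/2$. Local optimality gives

$$
\lambda_0(|\mathcal D|-r)\le\phi\|\boldsymbol\Delta_{\mathcal J}\|^2/2.
$$

Each coordinate belongs to $\mathcal J$ with probability at most $\pi$. Taking expectations yields $\lambda_0(\pi L-r)\le\pi\kappa\|\mathbf X\boldsymbol\Delta\|^2/2$. Therefore

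$$
|\mathcal A|\le s\Big(\frac d{q+1}+\frac1\pi\Big)+\frac{\kappa\|\mathbf X\boldsymbol\Delta\|^2}{2\lambda_0}. \tag{A.10}
$$

*Choice of $q$.* Take $q=\lfloor\min\{r/2,\ \log(e+x)/(4u)\}\rfloor$. Then

$$
\frac d{q+1}\le\min\Big\{d,\ \frac{2d}r+\frac{4x}{\log(e+x)}\Big\}\le4\Gamma.
$$

If $q=0$, then $1/\pi=1$. If $q\ge1$, then $x/\log(e+x)\le d/4$. Moreover, $(s-i)/(r-i)\le1+2(s-r)/r\le(s/r)^2$ for $i\le r/2$. Hence

$$
\frac1\pi\le e^{2uq}\le\sqrt{e+x}\le2+\frac x{\log(e+x)}\le2\Gamma,
$$

where the third inequality uses $\log(e+x)\le\sqrt{e+x}$.

With $\lambda_0=9\kappa\sigma^2R$, (A.10) now gives $|\mathcal A|\le6\Gamma s+\|\mathbf X\boldsymbol\Delta\|^2/(18\sigma^2R)$. Substituting into (A.9) and rearranging,

$$
\|\mathbf X\boldsymbol\Delta\|^2\le6b^2+(108\Gamma+36+108\kappa^2)\sigma^2sR.
$$

The theorem follows from $\|\mathbf f^0-\mathbf X\hat{\boldsymbol\beta}\|^2\le2b^2+2\|\mathbf X\boldsymbol\Delta\|^2$. ∎

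### A.3 Proof of Theorem 3

We use the theorem of Raz and Safra (1997) that, for some $c_0>0$, approximating minimum set cover within a factor $c_0\log N$ is NP-hard. Here $N$ is the larger of the number of elements and the number of sets.

*Proof.* Suppose the algorithm exists with a constant $c\le1$. Take a set cover instance with $N$ sufficiently large and optimum $s$. Create one coordinate for each element. Enlarge the $k$th set to a group of size $d=2N$ by adding a set $\mathcal P_k$ of at least $N$ private coordinates. Then $p\le3N^2$.

Give every element the coefficient $N^4$ and every private coordinate the coefficient zero. This $\boldsymbol\beta^0$ is $s$-group sparse and can be written down without knowing a cover. Run the algorithm on $\mathbf y=\boldsymbol\beta^0+\boldsymbol\varepsilon$. The digits it reads can be simulated in polynomial time with negligible error in total variation.

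By (A.1), with probability tending to one, $\|\boldsymbol\varepsilon\|\le3N$ and $\|\boldsymbol\varepsilon_{\mathcal P_k}\|^2\ge N/2$ for all $k$. Suppose this event occurs and the algorithm succeeds. Then

$$
\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^0\|^2\le3cNs\log(2N)\le N^3. \tag{A.11}
$$

Let $\hat{\boldsymbol\beta}=\sum_k\boldsymbol\nu_k$ be a restricted fit within distance one of $\tilde{\boldsymbol\beta}$, with shrinkage parameter $\lambda_1$. It satisfies (2.1), and $\|\mathbf y-\hat{\boldsymbol\beta}\|\le N^{3/2}+1+3N\le N^2$.

Each element $j$ has $\hat\beta_j\ge N^4/2$, so some group $k$ containing $j$ has $\|\boldsymbol\nu_k\|\ge N^3/2$. By (2.1), $\lambda_1\le N^2\le\|\boldsymbol\nu_k\|$. On the private coordinates of this group, (2.1) reads

$$
\boldsymbol\varepsilon_{\mathcal P_k}=\Big(1+\frac{\lambda_1}{\|\boldsymbol\nu_k\|}\Big)\hat{\boldsymbol\beta}_{\mathcal P_k}.
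$$

Thus $\|\tilde{\boldsymbol\beta}_{\mathcal P_k}\|\ge\sqrt{N/8}-1\ge\sqrt N/4$. It follows that $\{k:\|\tilde{\boldsymbol\beta}_{\mathcal P_k}\|^2\ge N/16\}$ is a cover. The sets $\mathcal P_k$ are disjoint and carry no signal, so (A.11) bounds the size of this cover by $48cs\log(2N)$.

Since $s$ is unknown, run the procedure for each of its possible values and keep the smallest valid cover. For small enough $c$, this gives a $c_0\log N$ approximation with probability at least $1/2$. Repetition amplifies the probability, and so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### A.4 Proof of Theorem 4

Define the norm $\|\mathbf v\|_{(s)}:=\max_{|\mathcal A|\le s}\|\mathbf v_{\mathcal G_{\mathcal A}}\|$, and let $\|\cdot\|_*$ be its dual. The unit ball of $\|\cdot\|_*$ is the convex hull of the $s$-group sparse vectors of Euclidean norm at most one. Fractional thresholding is stable between these two norms.

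**Lemma 5.** *Let $\boldsymbol\beta^\star$ be $s$-group sparse, let $\mathbf u=\boldsymbol\beta^\star+\boldsymbol\xi$, and let $\mathbf w$ solve (2.4). With $\mathcal U=\{j:w_j\ge1/2\}$,*

$$
\|\mathcal H(\mathbf u)-\boldsymbol\beta^\star\|_*\le4\|\boldsymbol\xi\|_{(s)}\qquad\text{and}\qquad\|\boldsymbol\beta^\star_{\mathcal U^c}\|\le3\|\boldsymbol\xi\|_{(s)}.
$$

*Proof.* Put $\gamma=e/(e-1)$. We begin with the usual randomized rounding argument. Let $\boldsymbol\eta$ certify that $\mathbf w\in\mathcal W$. Make $s$ independent draws, each choosing group $k$ with probability $\eta_k/s$ and no group with the remaining probability. Coordinate $j$ is covered with probability at least $1-e^{-w_j}\ge w_j/\gamma$. Taking expectations shows that

$$
\sum_jw_jv_j^2\le\gamma\|\mathbf v\|_{(s)}^2\qquad\text{for all }\mathbf v. \tag{A.12}
$$

Let $\mathcal S$ be a union of $s$ groups containing the support of $\boldsymbol\beta^\star$. Its indicator vector lies in $\mathcal W$, so optimality of $\mathbf w$ gives

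$$
\sum_{j\in\mathcal S}(1-w_j)u_j^2\le\sum_{j\notin\mathcal S}w_j\xi_j^2\le\gamma\|\boldsymbol\xi\|_{(s)}^2. \tag{A.13}
$$

On $\mathcal S$, the error $\mathcal H(\mathbf u)-\boldsymbol\beta^\star$ has entries $\xi_j-(1-w_j)u_j$. This part is $s$-group sparse. Its dual norm is therefore at most its Euclidean norm, which is at most $(1+\sqrt\gamma)\|\boldsymbol\xi\|_{(s)}$ by (A.13).

Off $\mathcal S$, the error has entries $w_j\xi_j$. For any $\mathbf v$, the Cauchy–Schwarz inequality and (A.12) give

$$
\sum_{j\notin\mathcal S}w_j\xi_jv_j\le\gamma\|\boldsymbol\xi\|_{(s)}\|\mathbf v\|_{(s)}.
$$

This part has dual norm at most $\gamma\|\boldsymbol\xi\|_{(s)}$. The first claim follows from $1+\sqrt\gamma+\gamma<4$.

Finally, (A.13) gives $\|\mathbf u_{\mathcal S\setminus\mathcal U}\|\le\sqrt{2\gamma}\|\boldsymbol\xi\|_{(s)}$. The second claim follows from $1+\sqrt{2\gamma}<3$. ∎

*Proof of Theorem 4.* Work on the event of Lemma 4, and let $\boldsymbol\beta^\star$ attain $b$. By Assumption 2, any two $s$-group sparse unit vectors $\mathbf v$ and $\mathbf v'$ satisfy $|\mathbf v^\top(\mathbf I-\mathbf X^\top\mathbf X)\mathbf v'|\le1/8$. Taking convex combinations, we obtain for every $\boldsymbol\Delta$

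$$
\|(\mathbf I-\mathbf X^\top\mathbf X)\boldsymbol\Delta\|_{(s)}\le\tfrac18\|\boldsymbol\Delta\|_*,\qquad\|\mathbf X\boldsymbol\Delta\|\le\sqrt{9/8}\,\|\boldsymbol\Delta\|_*. \tag{A.14}
$$

Assumption 2 and Lemma 4 also give

$$
\zeta:=\|\mathbf X^\top(\mathbf y-\mathbf X\boldsymbol\beta^\star)\|_{(s)}\le\sqrt{9/8}\,\big(b+\sigma\sqrt{6sR}\big).
$$

Let $\boldsymbol\Delta^{(t)}=\boldsymbol\beta^{(t)}-\boldsymbol\beta^\star$. The argument of $\mathcal H$ at iteration $t$ is $\boldsymbol\beta^\star+\boldsymbol\xi^{(t)}$, where

$$
\boldsymbol\xi^{(t)}=(\mathbf I-\mathbf X^\top\mathbf X)\boldsymbol\Delta^{(t)}+\mathbf X^\top(\mathbf y-\mathbf X\boldsymbol\beta^\star).
$$

By (A.14), $\|\boldsymbol\xi^{(t)}\|_{(s)}\le\|\boldsymbol\Delta^{(t)}\|_*/8+\zeta$. Lemma 5 then yields $\|\boldsymbol\Delta^{(t+1)}\|_*\le\|\boldsymbol\Delta^{(t)}\|_*/2+4\zeta$, and hence

$$
\|\boldsymbol\Delta^{(t)}\|_*\le2^{-t}\|\boldsymbol\beta^\star\|+8\zeta.
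$$

Since $\boldsymbol\beta^\star=\mathbf X^\top\mathbf y-\boldsymbol\xi^{(0)}$, we have $\|\boldsymbol\beta^\star\|\le\sqrt{9/8}\,\|\mathbf y\|+\|\boldsymbol\beta^\star\|/8+\zeta$, so $\|\boldsymbol\beta^\star\|\le2\|\mathbf y\|+2\zeta$. For $t\ge T-1$, it follows that $\|\boldsymbol\Delta^{(t)}\|_*\le2\sigma+10\zeta$. Together with (A.14), this proves the bound for the fractional estimator.

For the rounded estimator, let $\mathcal U$ and $\boldsymbol\eta$ come from the last iteration. The vector $2\boldsymbol\eta$ is a fractional cover of $\mathcal U$ with total weight at most $2s$. For sets of size at most $d$, greedy set cover uses at most $1+\log d$ times the weight of any fractional cover (Lovász 1975). Thus $|\mathcal A|\le2s\log(ed)$.

Lemma 5 gives $\|\boldsymbol\beta^\star_{\mathcal U^c}\|\le3\|\boldsymbol\xi^{(T-1)}\|_{(s)}\le C(\sigma+\zeta)$. Because $\mathcal A$ covers $\mathcal U$,

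$$
\|\mathbf f^0-\mathbf P_{\mathcal A}\mathbf y\|^2=\|(\mathbf I-\mathbf P_{\mathcal A})\mathbf f^0\|^2+\|\mathbf P_{\mathcal A}\boldsymbol\varepsilon\|^2\le\big(b+\sqrt{9/8}\,\|\boldsymbol\beta^\star_{\mathcal U^c}\|\big)^2+3\sigma^2(|\mathcal A|+s)R.
$$

Substituting the bounds on $\zeta$ and $|\mathcal A|$ gives the second inequality of the theorem. ∎
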